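\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Support recovery and sup-norm rates under an arbitrary noise covariance:
the computational price of pivotal estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sparse regression, the square-root Lasso shows that an unknown noise level costs nothing.
With $q$ tasks the noise level becomes a covariance matrix $\Sigma$, and we ask whether one can match, uniformly in $\Sigma$, the oracle that whitens the tasks.
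With $s$ active features among $p$, the oracle succeeds with $n\gtrsim s\log p$ observations.
We show that $q+s\log p$ observations suffice without knowing $\Sigma$, whereas the multivariate square-root Lasso needs $s(q+\log p)$.
Our main result is a polynomial-time estimator which attains the sup-norm rate and the support recovery threshold of the oracle once $n\gtrsim q+s\sqrt{q\log p}+s\log p$.
When $q\geq\log p$ and $p$ is large, a low-degree lower bound matches this sample size with no logarithmic gap.
For estimating $\Sigma$ itself, we show that the same barrier follows, up to logarithms, from the bipartite planted clique conjecture.
\end{abstract}

\section{Introduction}

The Lasso \citep{Tib96} has to be tuned in proportion to the noise level.
The square-root Lasso \citep{BCW11} and its concomitant form \citep{Owen07,SZ12} remove this requirement for free: the rate, the sample size and the tractability are all preserved.

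In the multitask model $Y=XB^*+E$, with $n$ observations, $p$ features and $q$ tasks, the noise level is replaced by the covariance $\Sigma\in\R^{q\times q}$ of the rows of $E$.
An oracle who knows $\Sigma$ works with $Y\Sigma^{-1/2}$, and so controls
\begin{equation}\label{eq:loss}
 \|(\hat B-B^*)\Sigma^{-1/2}\|_{2,\infty}
 =\max_{v\neq0}\frac{\|(\hat B-B^*)v\|_\infty}{\sqrt{v^\top\Sigma v}}\enspace.
\end{equation}
Every combination $Yv$ of the tasks is then fitted at its own noise level.
This matters for correlated tasks, since a contrast between very noisy tasks may be almost noiseless.
If $B^*$ has $s$ non-zero rows, the oracle brings \eqref{eq:loss} down to order $\sqrt{(q+\log p)/n}$ as soon as $n\gtrsim s\log p$ (Section~\ref{sub:minimax}).
We call an estimator \emph{covariance-pivotal} if it does not use $\Sigma$ and attains this rate for all such $B^*$ and all $\Sigma\succ0$.

The natural candidate is the multivariate square-root Lasso \citep{vdGS16} with a row-sparse penalty,
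\begin{equation}\label{pb:msrl}
 \argmin_{B\in\R^{p\times q}}\ \|Y-XB\|_*+\lambda\|B\|_{2,1}\enspace,
\end{equation}
whose parameter $\lambda$ can be set without knowing $\Sigma$.
Our goal is to find how many observations covariance-pivotal estimation requires: for \eqref{pb:msrl}, for polynomial-time estimators, and for arbitrary estimators.
We obtain three different answers (Table~\ref{tab:summary}).

\paragraph{Related works}
Sup-norm bounds are due to \citet{Lou08} for the Lasso and to \citet{LPGT11} for the multitask Lasso.
\citet{MBGS20}, our starting point, extended them to pivotal estimators under white noise.
Their analysis of \eqref{pb:msrl} needs either an assumption on the fitted residuals, which they observe to fail numerically, or smoothing parameters tied to the noise level.
\citet{Mol21} proved that the tuning of \eqref{pb:msrl} is free of $\Sigma$.
His explicit rates are in Frobenius norm, and require a well-conditioned $\Sigma$ and $s(q+\log p)=o(n)$.
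Other methods calibrate only the variances of the tasks \citep{LWZ15} or seek a sparse $\Sigma^{-1}$ \citep{RLZ10}.
\citet{TRB22} estimate $\Sigma$ when $p=O(n)$, with a Frobenius error of order $\Tr(\Sigma)/\sqrt n$; this does not control the small eigenvalues, which whitening needs.
\citet{BCFH23} select variables under an arbitrary $\Sigma$ when $n>p+q$, and our second stage uses the same Hotelling-type statistic.

Stepwise selection with the residual determinant (Wilks' criterion) is classical, and its forward score is that of rank-aware pursuit \citep{DE12}.
Analysing a local search on an oversized support, by comparing an average gain with an average loss, is an idea from sparse convex optimization \citep{SSZ10,JTK14}.
Here the criterion is not convex, and both averages are dominated by a noise term that has to cancel.

Our lower bounds use the low-degree method \citep{Hop18,KWB19} and the bipartite planted clique conjecture \citep{BB20}.
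They are related to those for sparse canonical correlation analysis \citep{GMZ17,LM21}, and the scale $s\sqrt q$ is that of sparse PCA with $q$ samples \citep{dKNS20}.
The gaps found in sparse regression by \citet{KKMR24} and \citet{BDT24} come from ill-conditioned designs; ours occurs with an isotropic design.

Our contributions are as follows.
\begin{itemize}
\item For any deterministic design with bounded sparse eigenvalues, we estimate $\Sigma$ in relative operator norm and in polynomial time. There is no condition on $\Sigma$ or on the size of the coefficients (Proposition~\ref{prop:step}).
\item For incoherent Gaussian designs we deduce a polynomial-time covariance-pivotal estimator, which recovers the support at the oracle's signal strength (Proposition~\ref{prop:sup}).
\item We show that exhaustive search needs fewer observations (Proposition~\ref{prop:exh}), and that \eqref{pb:msrl} needs more (Proposition~\ref{prop:msrl}).
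\item We prove that the term $q$ in our sample size is necessary (Proposition~\ref{prop:q}). We give two lower bounds for the term $s\sqrt{q\log p}$, which apply to all polynomial-time estimators under explicit hardness conjectures (Propositions~\ref{prop:ld} and~\ref{prop:bpc}).
\end{itemize}

\begin{table}[t]
\centering
\caption{Sample sizes for the oracle rate in the loss \eqref{eq:loss} (isotropic Gaussian design, $q\geq\log p$, $p$ large). For $q\asymp s$ the last three are $s$, $s^{3/2}$ and $s^2$, up to logarithms.}
\label{tab:summary}
\begin{tabular}{lll}
\toprule
Estimator & Sample size & Status\\
\midrule
$\Sigma$ known, polynomial time & $s\log p$ & sufficient\\
$\Sigma$ unknown, exhaustive search & $q+s\log p$ & sufficient; $q$ is necessary\\
$\Sigma$ unknown, polynomial time & $q+s\sqrt{q\log p}$ & sufficient; matching low-degree bound\\
Problem \eqref{pb:msrl}, pivotal tuning & $sq$ & necessary\\
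\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms.
The sum and the maximum of the row norms are $\|\cdot\|_{2,1}$ and $\|\cdot\|_{2,\infty}$.
Subscripts select columns of $X$ and rows of $B$; a single row $B_j$ is viewed as a vector of $\R^q$.
For $T\subset[p]$, $P_T$ is the orthogonal projector onto the span of $X_T$, and
\[
 G_T=Y^\top(I-P_T)Y\enspace,\qquad L=\log p\enspace,\qquad h=\sqrt{qL}+L\enspace.
\]
We assume $p\geq3$, so that $h/2\leq q+L\leq h^2$.
The letters $C,c$ denote positive absolute constants, which may change from line to line; in a condition on $n$, $C$ is taken large enough.
Running times count arithmetic operations on real numbers.
The Gaussian facts (G1)--(G4) are stated in Appendix~\ref{app:conc}.

\paragraph{Model}
We observe $X\in\R^{n\times p}$ and $Y=XB^*+E\in\R^{n\times q}$.
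\begin{assumption}\label{as:noise}
The set $S$ of non-zero rows of $B^*$ has at most $s$ elements, where $s\geq1$.
The rows of $E$ are i.i.d.\ $\cN(0,\Sigma)$ with $\Sigma\succ0$, and are independent of $X$.
\end{assumption}
We use two conditions on the design. Both involve an integer $K$ with $s\leq K\leq p$.
\begin{assumption}[Sparse eigenvalues]\label{as:eig}
$X$ is deterministic, and $\kappa_-\|\delta\|^2\leq\frac1n\|X\delta\|^2\leq\kappa_+\|\delta\|^2$ for all $\delta\in\R^p$ with at most $2K$ non-zero entries, where $\kappa_->0$. We set $\kappa=\kappa_+/\kappa_-$.
\end{assumption}
\begin{assumption}[Population incoherence]\label{as:inc}
The rows of $X$ are i.i.d.\ $\cN(0,\Psi)$, where $\Psi$ may be unknown and $\max_{j,k}|(\Psi-I)_{jk}|\leq1/(4K)$, with $K=50000s$.
\end{assumption}
We have not optimized the constants.
Incoherence is imposed on $\Psi$ rather than on $X^\top X/n$ because the latter would force $n\gtrsim s^2$ when $p\geq2n$. That would hide the term $s\sqrt q\leq s^2+q$.

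\subsection{Motivation and proof structure}

Replacing $Y$ by $Y\Sigma^{-1/2}$ multiplies all the determinants $\det G_T$ by the same number.
Our estimators use only ratios of such determinants and least squares fits.
In their analysis we may therefore assume that $\Sigma=I$.

For $j\notin T$, let $z_j$ be the unit vector along $(I-P_T)X_j$.
For $i\in T$, let $w_i$ be the unit vector along $(I-P_{T\setminus i})X_i$.
Then $G_{T\cup j}=G_T-Y^\top z_jz_j^\top Y$ and $G_{T\setminus i}=G_T+Y^\top w_iw_i^\top Y$, so that
\begin{align}
 \det G_{T\cup j}&=(1-a_j(T))\det G_T\enspace, & a_j(T)&=z_j^\top YG_T^{-1}Y^\top z_j\enspace,\label{eq:a}\\
 \det G_{T\setminus i}&=(1+d_i(T))\det G_T\enspace, & d_i(T)&=w_i^\top YG_T^{-1}Y^\top w_i\enspace.\label{eq:d}
\end{align}
Informally, the score $a_j$ of an irrelevant feature is $q/n\pm h/n$.
A signal of rank one spread over $s$ features raises their scores by only about $1/s$, however strong it is, because it also inflates $G_T$.
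Problem \eqref{pb:msrl} needs $1/s$ to exceed the \emph{level} $q/n$.
A search that swaps features only needs $1/s$ to exceed the \emph{fluctuation} $h/n$.

To handle signals of any rank and any strength, we measure what $T$ misses by
\[
 M_T=(I-P_T)XB^*\enspace,\qquad\Theta_T=M_T^\top M_T\enspace,\qquad
 r(T)=\Tr\big[\Theta_T(nI+\Theta_T)^{-1}\big]\enspace.
\]
This is a soft count of the directions in which the missed signal exceeds the noise.
Since $r(T)=q-n\Tr(nI+\Theta_T)^{-1}$, it does not increase when $T$ grows.
We show that, above a common level, the best addition gains about $r(T)/s$ and the best removal loses at most about $r(T)/K$.
At a local optimum with $K\gg s$, $r(T)$ must then be small.

\subsection{Preliminary lemma}

Let $\epsilon=Kh/n$, $\tau=\Tr(E^\top E)^{-1}$, $\tau_T=\Tr G_{T\cup S}^{-1}$ and $N_T=(P_{T\cup S}-P_T)Y$. Then
\begin{equation}\label{eq:split}
 G_T=G_{T\cup S}+N_T^\top N_T\enspace,\quad
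 G_{T\cup S}=E^\top(I-P_{T\cup S})E\enspace,\quad
 N_T=M_T+(P_{T\cup S}-P_T)E\enspace.
\end{equation}

\begin{lemma}\label{lem:prelim}
Let Assumptions~\ref{as:noise} and~\ref{as:eig} hold, with $\Sigma=I$ and $n\geq C(q+KL)$.
On an event $\cA$ of probability at least $1-C/p$, for all $|T|\leq K$:
\begin{enumerate}
\item[(i)] $\|P_{T\cup S}E\|^2\leq C(q+KL)$ and $\|P_{T\cup S}E\|_F^2\leq CK(q+L)$;
\item[(ii)] $\frac n2I\preceq G_{T\cup S}\preceq E^\top E\preceq2nI$ and $G_T\succeq\frac14(nI+\Theta_T)$;
\item[(iii)] $\tau\leq\tau_T\leq\min(2q/n,\ \tau+C\epsilon^2/K)$;
\item[(iv)] $\|G_T/n-I\|\leq C\sqrt{(q+L)/n}+CKL/n+2\|M_T\|^2/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
There are at most $2p^K$ sets $T$, so (i) follows from (G2) and (G3) with $t=2KL$.
By (G2) we may also require $\|E^\top E/n-I\|\leq C\sqrt{(q+L)/n}$.
The condition on $n$ makes this at most $1/4$, and gives $\|P_{T\cup S}E\|^2\leq n/4$.
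Then (ii) follows from \eqref{eq:split} and $\|N_Tv\|^2\geq\frac12\|M_Tv\|^2-\frac n4\|v\|^2$.
For (iii), use (ii) and
\[
 \tau_T-\tau=\Tr\big[G_{T\cup S}^{-1}E^\top P_{T\cup S}E\,(E^\top E)^{-1}\big]
 \leq\frac4{n^2}\|P_{T\cup S}E\|_F^2\leq\frac{CKh^2}{n^2}\enspace.
\]
Finally $G_T-E^\top E=\Theta_T+M_T^\top E+E^\top M_T-E^\top P_TE$ and $M_T=P_{T\cup S}M_T$.
This difference thus has norm at most $2\|M_T\|^2+2\|P_{T\cup S}E\|^2$, which gives (iv).
\end{proof}

\subsection{The oracle and minimax lower bounds}\label{sub:minimax}

Suppose that $\Sigma=I$ is known.
With bounded sparse eigenvalues, the minimax risk in the loss \eqref{eq:loss} is at least of order $\sqrt{(q+\log(ep/s))/n}$ \citep[Thm.~6.1]{LPGT11}.
Exact support recovery needs $\min_{j\in S}\|B_j^*\|^2$ of order $h/n$, even for orthogonal designs \citep{BMNT23}.

For $\Psi=I$, the oracle attains the sup-norm rate as soon as $n\geq CsL$, whatever $q$ is.
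Indeed, the error $\Delta$ of the multitask Lasso $\tilde B$ then satisfies $\|\Delta\|_F^2\leq Cs(q+L)/n$ with high probability \citep{LPGT11}.
On a second sample $(X',Y')$, form $\tilde B+X'^\top(Y'-X'\tilde B)/n$.
Given $\Delta$ and $X_j'$, its error in row $j$ is Gaussian, with mean $(1-\|X_j'\|^2/n)\Delta_j$ and covariance at most $\|X_j'\|^2(I+\Delta^\top\Delta)/n^2$.
By (G1) and (G3), all the squared row errors are at most $C(q+L+L\|\Delta\|_F^2)/n\leq C(q+L)/n$.

When $\Sigma$ is unknown, $q$ observations are needed to obtain any bound at all.

\begin{proposition}\label{prop:q}
Let $n<q\leq p/3$ and $R>0$. For any design and any estimator $\hat B$, there are $\Sigma\succ0$ and $B^*$ with one non-zero row such that the loss \eqref{eq:loss} exceeds $R$ with probability at least $1/2$.
\end{proposition}
\begin{proof}
Let $b=2R\sqrt p$. Draw $j$ uniformly in $[p]$ and $a\sim\cN(0,t^2I_{q-1})$.
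Set $Y=[W,\ bX_j+Wa+\xi]$, with $W\in\R^{n\times(q-1)}$ and $\xi\in\R^n$ standard Gaussian.
Given $(j,a)$, this is our model with $B^*=be_je_q^\top$.
The vector $v=(-a,1)$ satisfies $v^\top\Sigma v=1$ and $B^*v=be_j$.
A loss at most $R$ therefore implies $\|\hat Bv/b-e_j\|\leq1/2$.

Since $W$ has rank $n$, the last column of $Y$ is $Wa'+\xi$, where $a'=a+bW^+X_j$ and $W^+$ is the pseudo-inverse.
As $t\to\infty$, the law of $(X,W,\xi,j,a')$ is within $o(1)$ in total variation of the law in which $a'\sim\cN(0,t^2I)$ is independent of the rest.
Under the latter law $j$ is independent of $(\hat B,W,a')$.
Moreover $v$ lies in the span of $(-a',1)$ and $\mathrm{range}(W^+)\times\{0\}$.
So $\hat Bv$ lies in a subspace of dimension at most $n+1\leq q$, whose projector $\Pi$ is independent of $j$.
Success requires $\|\Pi e_j\|^2\geq3/4$, which has probability at most $4q/(3p)\leq4/9$.
It remains to take $t$ large and to pick the worst $(j,a)$.
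\end{proof}

\section{Multivariate square-root Lasso}

Let $\Psi=I$, $q\leq n$ and $B^*=0$.
Then $0$ solves \eqref{pb:msrl} if and only if $\lambda^2\geq\max_j\|(E^\top E)^{-1/2}E^\top X_j\|^2$, a maximum of $p$ independent $\chi^2_q$ variables.
Hence any tuning that returns $0$ on pure noise with probability at least $1/2$ has $\lambda^2\geq c(q+L)$.

\begin{proposition}\label{prop:msrl}
Let $B^*$ have $s$ non-zero rows, all equal to $bu$, with $\|u\|=1$ and $b>0$.
If $s\lambda^2>4\|X_S\|^2$, then for every $Y$, every solution of \eqref{pb:msrl} satisfies $\|\hat B-B^*\|_{2,\infty}\geq b/2$.
\end{proposition}
\begin{proof}
Otherwise $\langle\hat B_j,u\rangle\geq\|\hat B_j\|/2>0$ for all $j\in S$.
The optimality conditions give a matrix $Z$ with $\|Z\|\leq1$ and $Z^\top X_j=\lambda\hat B_j/\|\hat B_j\|$ for $j\in S$.
Thus $\|X_S\|\geq\|X_S^\top Zu\|\geq\lambda\sqrt s/2$, a contradiction.
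\end{proof}

If $s\leq n$, then $\|X_S\|^2\leq9n$ with probability at least $1-e^{-n/2}$.
So for $n\leq cs(q+L)$ the error of \eqref{pb:msrl} is unbounded in $b$, even when $\Sigma=I$.
The proof also covers any smoothing of the nuclear norm whose gradients have operator norm at most one.

\section{Stepwise concomitant estimator}

Start from any $T\subset[p]$ with $|T|=K$, and repeat the following steps.
\begin{enumerate}
\item Choose $i\in T$ minimizing $\det G_{T\setminus i}$, and let $T'=T\setminus i$.
\item Choose $j\notin T'$ minimizing $\det G_{T'\cup j}$.
\item If $\det G_{T'\cup j}<(1-\frac1n)\det G_T$, replace $T$ by $T'\cup j$. Otherwise stop.
\end{enumerate}
Let $\hat T$ be the final set, $\hat\Sigma=G_{\hat T}/n$, and $\tilde B$ the least squares estimator supported on $\hat T$.
The only parameter is $K$.

\begin{proposition}\label{prop:step}
Let Assumptions~\ref{as:noise} and~\ref{as:eig} hold, with $K\geq2000\kappa^2s$ and $n\geq C(q+\kappa^2Kh)$.
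With probability at least $1-C/p$, the search stops after at most $nq\log(8+4\|XB^*\Sigma^{-1/2}\|^2/n)$ swaps, and
\begin{align}
 \|(I-P_{\hat T})XB^*\Sigma^{-1/2}\|_F^2&\leq C\kappa^2Kh\enspace,\label{eq:miss}\\
 \|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|&\leq C\Big(\sqrt{\tfrac{q+L}n}+\tfrac{\kappa^2Kh}n\Big)\enspace,\label{eq:cov}\\
 \|X(\tilde B-B^*)\Sigma^{-1/2}\|_F^2&\leq C\kappa^2K(q+L)\enspace.\label{eq:pred}
\end{align}
\end{proposition}
The running time is thus polynomial in $n$, $p$, $q$ and the logarithm of the signal-to-noise ratio.
Note that \eqref{eq:cov} may tend to zero while the oracle's prediction rate $s(q+L)/n$ tends to infinity.

\begin{proof}
Assume $\Sigma=I$ and let $f(x)=x/(1+x)$, which is increasing and $1$-Lipschitz on $[0,\infty)$.
We work on the intersection of $\cA$ with the events of Lemmas~\ref{lem:add} and~\ref{lem:rem} in Appendix~\ref{app:tech}.

Every $\det G_T$ lies between $(n/2)^q$ and $\det Y^\top Y\leq(4n+2\|XB^*\|^2)^q$.
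Each swap lowers its logarithm by at least $1/n$, which bounds the number of swaps.

Consider the last iteration, with $T=\hat T$, and write $r=r(T)$.
If $S\subset T'$ then $r=0$.
Otherwise let $m=|S\setminus T'|\in[1,s]$ and $k=|T\setminus S|\geq K/2$.
Put $d=\min_{i\in T}d_i(T)$ and $a=\max_{j\notin T'}a_j(T')$.
By \eqref{eq:a} and \eqref{eq:d}, the stopping rule reads $(1+d)(1-a)\geq1-1/n$, and so $a\leq f(d)+1/n$.
We bound $a$ below and $d$ above by averages. The two lemmas and $r(T')\geq r$ give
\[
 f(\tau)+\frac1m\Big(\frac r{60\kappa}-C\kappa\epsilon\Big)
 \leq a\leq f(d)+\frac1n
 \leq f(\tau)+\frac{8\kappa r+C\kappa\epsilon}k+\frac1n\enspace.
\]
The level $f(\tau)$ cancels. Multiplying by $m$ and using $m/n\leq\epsilon$,
\[
 \frac r{60\kappa}\leq\frac{16\kappa s}Kr+C\kappa\epsilon\leq\frac r{125\kappa}+C\kappa\epsilon\enspace.
\]
Hence $r\leq C\kappa^2\epsilon\leq1/2$.
All the eigenvalues of $\Theta_T$ are then at most $n$, so $\|M_T\|_F^2\leq2nr$. This is \eqref{eq:miss}.
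Lemma~\ref{lem:prelim}(iv) gives \eqref{eq:cov}.
Finally $\|X(\tilde B-B^*)\|_F^2=\|M_T\|_F^2+\|P_TE\|_F^2$, and Lemma~\ref{lem:prelim}(i) gives \eqref{eq:pred}.
\end{proof}

\section{Refitted estimator}

We now split the data into two samples $(X,Y)$ and $(X',Y')$, each of size $n$. Primes refer to the second one.
Compute $T=\hat T$ on the first sample, and for each $j\in[p]$ let $T_j=T\cup\{j\}$.
Let $\check B_j$ be row $j$ of the least squares fit of $Y'$ on $X'_{T_j}$, and
\[
 F_j=(n-|T_j|-q+1)\Big(\frac{\det G'_{T_j\setminus j}}{\det G'_{T_j}}-1\Big)\enspace,\qquad
 \hat S=\{j:F_j>q+C_0h\}\enspace,
\]
where $C_0$ is a large enough absolute constant.
Set $\hat B_j=\check B_j$ for $j\in\hat S$, and $\hat B_j=0$ otherwise.

\begin{proposition}\label{prop:sup}
Let Assumptions~\ref{as:noise} and~\ref{as:inc} hold, and let
\begin{equation}\label{eq:size}
 n\geq C\big(q+s\sqrt{q\log p}+s\log p\big)\enspace.
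\end{equation}
Then, with probability at least $1-C/p$, the conclusions of Proposition~\ref{prop:step} hold with $\kappa=5$, and
\begin{equation}\label{eq:sup}
 \|(\hat B-B^*)\Sigma^{-1/2}\|_{2,\infty}\leq C\sqrt{\frac{q+\log p}n}\enspace.
\end{equation}
On the same event,
\begin{equation}\label{eq:supp}
 \Big\{j:\|\Sigma^{-1/2}B_j^*\|^2\geq C\,\frac{\sqrt{q\log p}+\log p}n\Big\}\subset\hat S\subset S\enspace.
\end{equation}
In particular $\hat S=S$ if all the non-zero rows are above this threshold.
\end{proposition}
For $q\gg\log p$, the threshold in \eqref{eq:supp} is far below what thresholding \eqref{eq:sup} would give.
Neither bound involves $s$, so any upper bound on the sparsity that meets the assumptions can be used.

\begin{proof}
Assume $\Sigma=I$.

\emph{First sample.}
The principal submatrices of $\Psi$ of size at most $2K$ have their eigenvalues in $[1/2,3/2]$.
By (G2) with $t=3KL$ and a union bound, $X$ satisfies Assumption~\ref{as:eig} with $\kappa_-=2/5$ and $\kappa_+=2$, with probability at least $1-C/p$.
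Proposition~\ref{prop:step} then applies conditionally on $X$.
Since $\|M_Tv\|^2\geq\kappa_-n\|B^*_{S\setminus T}v\|^2$ for all $v$, we get
\begin{equation}\label{eq:screen}
 \|B^*_{S\setminus T}\|^2\leq\min(1,\ Csh/n)\enspace.
\end{equation}
We now condition on the first sample. The rest of the proof uses only \eqref{eq:screen}, $|T|\leq K$ and $n\geq C(q+sL)$.

\emph{Bias.}
Fix $j$, and write $U=T_j$ and $J=S\setminus U$.
Given $X'_U$, the matrix $Y'$ follows a Gaussian linear model with coefficients $B_U^*+\Psi_{UU}^{-1}\Psi_{UJ}B_J^*$ and noise covariance
\[
 \Gamma=I+B_J^{*\top}(\Psi_{JJ}-\Psi_{JU}\Psi_{UU}^{-1}\Psi_{UJ})B_J^*\enspace.
\]
By \eqref{eq:screen}, $I\preceq\Gamma\preceq3I$. Let $b_j$ be row $j$ of these coefficients.
The columns of $\Psi_{UU}-I$ have $\ell_1$ norm at most $1/2$, so $\|\Psi_{UU}^{-1}e_j\|_1\leq2$.
The vector $\Psi_{JU}\Psi_{UU}^{-1}e_j$ thus has at most $s$ entries, each bounded by $1/(2K)$. Therefore
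\begin{equation}\label{eq:bias}
 \|b_j-B_j^*\|^2\leq\|B_J^*\|^2/s\leq Ch/n\enspace.
\end{equation}

\emph{Fluctuations.}
Let $\nu=\|(I-P'_{U\setminus j})X_j'\|^2$. It is a $\chi^2_{n-|U|+1}$ variable times a conditional variance in $[1/2,3/2]$.
Given $X_U'$, we have $\check B_j=b_j+\nu^{-1/2}\Gamma^{1/2}g$ with $g\sim\cN(0,I_q)$.
The matrix $G_U'$ is independent of $g$, and is Wishart with scale $\Gamma$ and $n-|U|$ degrees of freedom.
Put $n_0=n-|U|-q+1\geq n/2$ and $\mu=\sqrt\nu\,\Gamma^{-1/2}b_j$. By \eqref{eq:d} and (G4),
\[
 F_j=n_0\,\nu\,\check B_j^\top(G_U')^{-1}\check B_j=\|\mu+g\|^2/V\enspace,\qquad V\sim\chi^2_{n_0}/n_0\enspace.
\]
With probability at least $1-C/p^2$,
\[
 \tfrac n4\leq\nu\leq2n\enspace,\quad\big|\|g\|^2-q\big|\leq Ch\enspace,\quad
 |\langle\mu,g\rangle|\leq2\|\mu\|\sqrt L\enspace,\quad|V-1|\leq C\sqrt{L/n}\leq\tfrac12\enspace.
\]
Then $2|\langle\mu,g\rangle|\leq\|\mu\|^2/2+8L$, and $q|V^{-1}-1|\leq Ch$ because $q\leq n$.
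Also $n\|b_j\|^2/12\leq\|\mu\|^2\leq2n\|b_j\|^2$. Together with \eqref{eq:bias}, this yields
\[
 cn\|B_j^*\|^2-Ch\leq F_j-q\leq Cn\|B_j^*\|^2+Ch\enspace,\qquad
 \|\check B_j-B_j^*\|^2\leq C(q+L)/n\enspace.
\]
Take a union bound over $j$. The bounds on $F_j$ give \eqref{eq:supp} for $C_0$ large enough.
The last bound gives \eqref{eq:sup} for the rows in $\hat S$.
The other rows satisfy $\|B_j^*\|^2\leq Ch/n\leq C(q+L)/n$, by \eqref{eq:supp}.
\end{proof}

\paragraph{Exhaustive search}
The middle term of \eqref{eq:size} is not needed statistically.
Let $T^{\rm ex}$ minimize, over $|T|\leq s$, the largest-root criterion
\[
 \varrho(T)=\max_{|U|\leq s}\lambda_{\max}(G_{T\cup U}^{-1}G_T)\enspace.
\]

\begin{proposition}\label{prop:exh}
Let Assumptions~\ref{as:noise} and~\ref{as:inc} hold, with $n\geq C(q+s\log p)$.
Refit from $T^{\rm ex}$ if $q\leq sh$, and from $\hat T$ otherwise.
With probability at least $1-C/p$, \eqref{eq:sup} and \eqref{eq:supp} hold, and $\hat\Sigma=G_{T^{\rm ex}}/n$ satisfies
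$\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\leq C(\sqrt{(q+L)/n}+sL/n)$.
\end{proposition}
\begin{proof}
As above, assume that $\Sigma=I$, that Assumption~\ref{as:eig} holds with $\kappa_-=2/5$, and that $\cA$ occurs.
Since $G_S-G_{S\cup U}\preceq E^\top P_{S\cup U}E$, Lemma~\ref{lem:prelim} gives $\varrho(S)\leq1+C(q+sL)/n$.
The same bound then holds for $T=T^{\rm ex}$.
Taking $U=S$ and using \eqref{eq:split}, we get $\|N_T\|^2\leq C(q+sL)$, hence $\|M_T\|^2\leq C(q+sL)$.
Lemma~\ref{lem:prelim}(iv) gives the bound on $\hat\Sigma$.
If $q\leq sh$, then $T$ satisfies \eqref{eq:screen} and the previous proof applies.
If $q>sh$, then \eqref{eq:size} holds.
\end{proof}

\section{Computational lower bounds}

\subsection{Regression coefficients}

We hide the signal in one almost noiseless combination of the tasks.
Consider $n'$ observations $(x_i,y_i)\in\R^p\times\R^q$.
Under $\PP_0$ all their entries are independent $\cN(0,1)$.
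Under $\PP_\rho$, with $0<\rho<1$, we first draw $u$ uniformly in $\{\pm q^{-1/2}\}^q$, and $\beta$ uniformly among the vectors with exactly $s$ non-zero entries, each equal to $\pm s^{-1/2}$.
The observations then follow our model with
\[
 \Psi=I\enspace,\qquad B^*=\rho\beta u^\top\enspace,\qquad\Sigma=I-\rho^2uu^\top\enspace.
\]

\begin{proposition}\label{prop:ld}
\begin{enumerate}
\item[(i)] Let $R\geq1$, $1-\rho^2=1/(20p^2R^2)$ and $n'=n+10q$.
Suppose that an estimator $\hat B$, based on $n$ observations, has loss \eqref{eq:loss} at most $R$ with probability at least $1-\alpha$ in each of these models.
Then one call to $\hat B$ and polynomial additional work test $\PP_0$ against $\PP_\rho$, with a sum of errors at most $\alpha+1/p+e^{-q/2}$.
\item[(ii)] Let $s^2\leq p^{1-\gamma}$ with $\gamma>0$, and let $D\geq1$ satisfy
\begin{equation}\label{eq:ld}
 n'+D\leq\frac\gamma4\,s\sqrt{q\log p}\,\sqrt{\frac{\log p}D}\enspace.
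\end{equation}
Then, for every $\rho\in(0,1)$, every polynomial $F$ of degree at most $D$ in the data satisfies
$|\E_\rho F-\E_0F|\leq p^{-\gamma/4}\sqrt{\Var_0F}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Compute $\hat B$ on $n$ observations, and call $(X',Y')$ the $10q$ others.
Let $\Pi$ project onto the column span of $X'\hat B$.
Reject $\PP_0$ if the smallest singular value of $(I-\Pi)Y'$ is below $\sqrt q$.

Under $\PP_0$, $Y'$ is independent of $\Pi$ and $I-\Pi$ has rank at least $9q$. By (G2) we reject with probability at most $e^{-q/2}$.
Under $\PP_\rho$, a loss at most $R$ gives $\|(\hat B-B^*)u\|_\infty^2\leq R^2(1-\rho^2)$.
The entries of $Y'u-X'\hat Bu$ are then centered, with variance at most $(1+pR^2)(1-\rho^2)\leq1/(10p)$.
By Markov's inequality, $\|(I-\Pi)Y'u\|\leq\|Y'u-X'\hat Bu\|<\sqrt q$ with probability at least $1-1/p$.

(ii) Given $(\beta,u)$, the variables $\beta^\top x$ and $u^\top y$ are standard Gaussian with correlation $\rho$, and the orthogonal components are distributed as under $\PP_0$.
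By Mehler's formula, the likelihood ratio of one observation is $\sum_k\rho^kH_k(\beta^\top x)H_k(u^\top y)$, where the $H_k$ are the orthonormal Hermite polynomials.
The $k$-th term lies in the Hermite chaos of degree $2k$, and $\E_0H_k(\beta^\top x)H_k(\beta'^\top x)=\langle\beta,\beta'\rangle^k$.
Let $\mathcal L$ be the projection of $d\PP_\rho/d\PP_0$ onto the polynomials of degree at most $D$.
Multiplying over the observations, we get
\[
 \E_0(\mathcal L-1)^2=\sum_{1\leq k\leq D/2}\binom{n'+k-1}k\rho^{2k}\,\E\langle\beta,\beta'\rangle^k\,\E\langle u,u'\rangle^k\enspace,
\]
where $(\beta',u')$ is an independent copy of $(\beta,u)$.

The odd terms vanish. For even $k$, $\E\langle u,u'\rangle^k\leq(k/q)^{k/2}$.
The supports of $\beta$ and $\beta'$ share $i$ elements with probability at most $(s^2/p)^i/i!\leq e^{-\gamma Li}/i!$. Hence
\[
 \E\langle\beta,\beta'\rangle^k
 \leq s^{-k}\max_{i\geq1}\big(i^ke^{-\gamma Li/2}\big)\sum_{i\geq1}\frac{e^{-\gamma Li/2}}{i!}
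 \leq2p^{-\gamma/2}\Big(\frac{2k}{e\gamma Ls}\Big)^k\enspace.
\]
The binomial coefficient is at most $(e(n'+D)/k)^k$. By \eqref{eq:ld}, the $k$-th term is at most
\[
 2p^{-\gamma/2}\Big(\frac{2(n'+D)\sqrt D}{\gamma Ls\sqrt q}\Big)^k\leq2p^{-\gamma/2}\,2^{-k}\enspace.
\]
Thus $\E_0(\mathcal L-1)^2\leq p^{-\gamma/2}$.
We conclude by applying the Cauchy--Schwarz inequality to $\E_\rho F-\E_0F=\E_0[(\mathcal L-1)(F-\E_0F)]$.
\end{proof}

\paragraph{Sharpness of the sample size}
Fix $\gamma>0$, and let $p\to\infty$ with $s^2\leq p^{1-\gamma}$ and $\log p\leq q\leq p/3$.
Condition \eqref{eq:size} then reads $n\gtrsim q+s\sqrt{q\log p}$.
Suppose instead that $n=o(q+s\sqrt{q\log p})$.
If $n<q$, every estimator fails by Proposition~\ref{prop:q}.
If $n\geq q$, then $n+10q=o(s\sqrt{q\log p})$, and \eqref{eq:ld} holds with $D/\log p\to\infty$.

The low-degree conjecture for this testing problem, with $1-\rho^2$ inverse polynomial in $p$, asserts that no polynomial-time test then has a sum of errors bounded away from one.
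Proposition~\ref{prop:ld} is unconditional, but this conjecture is unproved.
If it holds, \eqref{eq:size} is optimal in order among polynomial-time estimators.
Below it, they cannot even guarantee a loss polynomial in $p$.

\subsection{Noise covariance}

For estimating $\Sigma$, the barrier follows by reduction from a standard problem.
Consider a $q\times p$ matrix of independent fair bits, in which an all-ones $k\times s$ submatrix may have been planted uniformly at random.
The \emph{bipartite planted clique conjecture} \citep[Conj.~2.3]{BB20} concerns polynomially related $p,q\to\infty$, with $k=o(\sqrt q)$ and $s=o(\sqrt p)$.
It states that no randomized polynomial-time test detects the submatrix with a sum of errors bounded away from one.

\begin{proposition}\label{prop:bpc}
Assume this conjecture. Let $n,p,q\to\infty$ be polynomially related, with $q\leq n$ and $s=o(\sqrt p)$, and let
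\[
 0<\delta=o\Big(\min\Big\{1,\frac{s\sqrt q}{n\log p}\Big\}\Big)\enspace.
\]
No polynomial-time estimator satisfies $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|\leq\delta$ with probability at least $3/4$ in all the models obeying Assumptions~\ref{as:noise} and~\ref{as:inc}.
\end{proposition}
\begin{proof}
Set $\theta=4\delta$, $k=\lceil144n\theta\log(pq)/s\rceil=o(\sqrt q)$ and $\mu^2=9n\theta/(sk)\leq1/(16\log(pq))$.

We first make the bits Gaussian, in the manner of \citet{MW15}.
Let $\varphi_\mu$ be the $\cN(\mu,1)$ density.
Replace each $1$ by a draw from $\varphi_\mu$, and each $0$ by a draw from the density proportional to $(2\varphi_0-\varphi_\mu)_+$, obtained by rejection sampling.
A fair bit is mapped to $\cN(0,1)$ up to a total variation error of at most
\[
 \int(\varphi_\mu-2\varphi_0)_+\leq\PP\big(\cN(0,1)>\tfrac{\log2}\mu-\tfrac\mu2\big)\leq(pq)^{-2}\enspace.
\]
Up to a total error $o(1)$, we obtain a matrix $Q$ equal to $W$ in the null case and to $3\sqrt{n\theta}\,u\beta^\top+W$ in the planted case.
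Here $W$ is standard Gaussian, and $u,\beta$ are the unit-norm indicators of the planted sets.

Draw standard Gaussian matrices $Y\in\R^{n\times q}$ and $Z\in\R^{n\times p}$.
With probability $1-o(1)$ we have $\|Y\|\leq3\sqrt n$, and we set
\[
 X=\frac{YQ}{3\sqrt n}+\Big(I-\frac{YY^\top}{9n}\Big)^{1/2}Z\enspace.
\]
Given $Y$, the matrix $X$ has independent unit-variance Gaussian entries, with mean $0$ or $\sqrt\theta\,Yu\beta^\top$ respectively.
Up to an error $o(1)$, the null case is thus our model with $\Psi=I$, $B^*=0$ and $\Sigma=I$.
By Gaussian conditioning, the planted case is our model with
\[
 \Psi=I+\theta\beta\beta^\top\enspace,\qquad B^*=\frac{\sqrt\theta}{1+\theta}\beta u^\top\enspace,\qquad\Sigma=I-\frac\theta{1+\theta}uu^\top\enspace.
\]
Assumption~\ref{as:inc} holds eventually, since $\theta\to0$.
An estimator of accuracy $\delta$ has $\lambda_{\min}(\hat\Sigma)\geq1-\delta$ in the null case, and $\lambda_{\min}(\hat\Sigma)\leq(1+\delta)/(1+4\delta)<1-\delta$ in the planted case.
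This gives a test whose errors sum to at most $1/2+o(1)$, against the conjecture.
\end{proof}

The error $\sqrt{q/n}$ is incurred even when $B^*$ is known.
In this regime, under the conjecture and up to logarithms, the best polynomial-time rate for $\Sigma$ is therefore $\sqrt{q/n}+s\sqrt q/n$, as in \eqref{eq:cov}.
Exhaustive search achieves $\sqrt{q/n}+s/n$.

\paragraph{Conclusion}
A stepwise search on the residual determinant, followed by a refit, performs as well as the oracle that knows the whole noise covariance.
It needs $q+s\sqrt{q\log p}+s\log p$ observations.
The first term is a statistical price, and the lower bounds indicate that the second is a computational one, which has no counterpart for a single task.
We have not determined the threshold for $p\lesssim s^2$, nor treated noise that is correlated across observations.

\appendix
\section{Technical lemmas}\label{app:tech}

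Both lemmas are stated under the assumptions of Proposition~\ref{prop:step}, with $\Sigma=I$.
In particular $\epsilon\leq1$ and $2q\leq n$. Recall that $f(x)=x/(1+x)$.
We will use twice the following consequence of the definition of $\epsilon$:
\begin{equation}\label{eq:dev}
 \delta^2\leq C\kappa KL/n\quad\Longrightarrow\quad\delta^2+\delta\sqrt{Kq/n}\leq C\kappa\epsilon\enspace.
\end{equation}

\begin{lemma}[Additions]\label{lem:add}
With probability at least $1-C/p$, for all $|T|\leq K$ with $m=|S\setminus T|\geq1$,
\[
 \sum_{j\in S\setminus T}a_j(T)\geq mf(\tau)+\frac{r(T)}{60\kappa}-C\kappa\epsilon\enspace.
\]
\end{lemma}
\begin{proof}
Fix $T$, and write $r=r(T)$, $\Theta=\Theta_T$ and $G_0=G_{T\cup S}$.
Identify the range of $P_{T\cup S}-P_T$ with $\R^m$ through an orthonormal basis.
Then $N_T$ becomes an $m\times q$ matrix $N=M+W$, where $M^\top M=\Theta$ and $W$ is standard Gaussian and independent of $G_0$.
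The vectors $z_j$, $j\in S\setminus T$, become the columns of an $m\times m$ matrix $Z$.
By Assumption~\ref{as:eig}, the squared singular values and the squared column norms of $(I-P_T)X_{S\setminus T}$ lie in $[n\kappa_-,n\kappa_+]$.
Hence $\kappa^{-1}I\preceq ZZ^\top\preceq\kappa I$. By \eqref{eq:split},
\[
 a_j=z_j^\top N(G_0+N^\top N)^{-1}N^\top z_j\enspace.
\]
We condition on $G_0$, assume that $\frac n2I\preceq G_0\preceq2nI$, and set $A=(G_0+\Theta+mI)^{-1}$. As $m\leq n$,
\begin{equation}\label{eq:A}
 \tfrac13(nI+\Theta)^{-1}\preceq A\preceq2(nI+\Theta)^{-1}\enspace.
\end{equation}

\emph{Step 1: the mean of one score.}
Let $y=N^\top z_j$, so that $y\sim\cN(\mu,I_q)$ with $\mu=M^\top z_j$.
We have $N^\top N=yy^\top+N^\top(I-z_jz_j^\top)N$.
The last term is independent of $y$, and its mean is at most $\Theta+mI$.
The map $G\mapsto y^\top G^{-1}y$ is convex and decreasing on positive definite matrices.
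Jensen's inequality and the Sherman--Morrison formula give
\[
 \E[a_j\mid y]\geq y^\top(A^{-1}+yy^\top)^{-1}y=f(y^\top Ay)\enspace.
\]
Put $\omega_j=\mu^\top A\mu$, which is at most $1$ because $\mu\mu^\top\preceq\Theta\preceq A^{-1}$.
The variable $y^\top Ay$ has mean $\Tr A+\omega_j$ and variance $2\Tr A^2+4\mu^\top A^2\mu\leq16/n$.
Also $\Tr A\leq\tau_T\leq1$.
Since $f''\geq-2$ on $[0,\infty)$ and $1/9\leq f'\leq1$ on $[0,2]$,
\begin{equation}\label{eq:one}
 \E a_j\geq f(\Tr A+\omega_j)-\frac{16}n\geq f(\tau_T)-(\tau_T-\Tr A)+\frac{\omega_j}9-\frac{16}n\enspace.
\end{equation}

\emph{Step 2: the mean of the sum.}
Since $G_0^{-1}-A\succeq0$, \eqref{eq:A} gives
\[
 \tau_T-\Tr A\leq\frac2n\Tr\big[G_0(G_0^{-1}-A)\big]=\frac2n\Tr\big[(\Theta+mI)A\big]\leq\frac{4r}n+\frac{4mq}{n^2}\enspace,
\]
and
\[
 \sum_j\omega_j=\Tr(ZZ^\top MAM^\top)\geq\frac{\Tr(\Theta A)}\kappa\geq\frac r{3\kappa}\enspace.
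\]
Let $\Phi=(\sum_ja_j)^{1/2}$.
We sum \eqref{eq:one}, using $4m/n\leq1/(270\kappa)$, $m/n\leq\epsilon$ and $m^2q/n^2\leq\epsilon$. This gives
\[
 \E\Phi^2\geq\zeta-20\epsilon\enspace,\qquad\text{where }\zeta=mf(\tau_T)+\frac r{30\kappa}\enspace.
\]

\emph{Step 3: concentration, uniformly in the signal strength.}
Let $Q$ be the $(m+q)\times q$ matrix obtained by stacking $N$ over $G_0^{1/2}$, and let $\Pi=QQ^+$ project onto its column span.
Then $\|Q^+\|\leq\sqrt{2/n}$ and $\Phi=\|\Pi\bar Z\|_F$, where $\bar Z$ is $Z$ padded with zeros.
Let $Q'$ and $\Pi'$ correspond to another value $W'$. Both projectors have rank $q$, so
\[
 \|\Pi-\Pi'\|_F=\sqrt2\,\|(I-\Pi')\Pi\|_F=\sqrt2\,\|(I-\Pi')(Q-Q')Q^+\|_F\leq\frac2{\sqrt n}\|W-W'\|_F\enspace.
\]
Thus $\Phi$ is $2\sqrt{\kappa/n}$-Lipschitz in $W$, whatever $M$ is.
By the two parts of (G1), with probability at least $1-p^{-2K}$,
\[
 \Phi+\delta\geq\sqrt{\E\Phi^2}\enspace,\qquad\delta=2\sqrt{\kappa/n}\,(1+2\sqrt{KL})\enspace.
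\]
Either $\Phi^2\geq\zeta$, or squaring gives $\Phi^2\geq\zeta-20\epsilon-2\delta\sqrt\zeta-\delta^2$. Moreover
\[
 2\delta\sqrt\zeta\leq2\delta\sqrt{2Kq/n}+\frac r{60\kappa}+2\delta^2\enspace.
\]
In both cases \eqref{eq:dev} yields $\Phi^2\geq mf(\tau_T)+r/(60\kappa)-C\kappa\epsilon$.
On $\cA$, the condition on $G_0$ holds for every $T$, and $\tau_T\geq\tau$.
A union bound over the at most $2p^K$ sets ends the proof.
\end{proof}

\begin{lemma}[Removals]\label{lem:rem}
With probability at least $1-C/p$, for all $|T|=K$, with $k=|T\setminus S|$,
\[
 \sum_{i\in T\setminus S}d_i(T)\leq k\tau+8\kappa\,r(T)+C\kappa\epsilon\enspace.
\]
\end{lemma}
\begin{proof}
Fix $T$, write $r=r(T)$, and let $U$ have columns $w_i$, $i\in T\setminus S$.
These are normalized columns of $X_T(X_T^\top X_T)^{-1}$, whose Gram matrix has condition number at most $\kappa$. Hence $\|U\|^2\leq\kappa$.

For $v\in\R^q$, write $P_TXB^*v=X\gamma$ with $\gamma$ supported on $T$.
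Then $w_i^\top XB^*v=(w_i^\top X_i)\gamma_i$.
Also $M_Tv=X(B^*v-\gamma)$, where $B^*v-\gamma$ is $2K$-sparse and equals $-\gamma$ on $T\setminus S$. Therefore
\begin{equation}\label{eq:leak}
 \|U^\top XB^*v\|^2\leq n\kappa_+\|\gamma_{T\setminus S}\|^2\leq\kappa\,v^\top\Theta_Tv\enspace.
\end{equation}

The matrix $G_T$ depends on $E$ only through $(I-P_T)E$, so it is independent of $P_TE$.
Given $G_T$, the variable $\Phi=(\sum_id_i)^{1/2}=\|U^\top YG_T^{-1/2}\|_F$ is a $(\kappa\|G_T^{-1}\|)^{1/2}$-Lipschitz function of $P_TE$.
By \eqref{eq:leak},
\[
 \E[\Phi^2\mid G_T]\leq\kappa\Tr(\Theta_TG_T^{-1})+k\Tr G_T^{-1}\enspace.
\]
On $\cA$ the right-hand side is at most $4\kappa r+k\tau_T$, and $\|G_T^{-1}\|\leq2/n$.
By (G1), on $\cA$ and outside an event of probability $p^{-2K}$, we have $\Phi\leq\sqrt{4\kappa r+k\tau_T}+\delta$ with $\delta^2=8\kappa KL/n$. Then
\[
 \Phi^2\leq k\tau_T+8\kappa r+2\delta\sqrt{2Kq/n}+2\delta^2\enspace.
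\]
We conclude with \eqref{eq:dev}, Lemma~\ref{lem:prelim}(iii) and a union bound over $T$.
\end{proof}

\section{Concentration inequalities}\label{app:conc}

We use the following standard facts, in which $t>0$ is arbitrary.
\begin{enumerate}
\item[(G1)] Let $\Phi$ be an $\ell$-Lipschitz function of a standard Gaussian vector. Then $\Var\Phi\leq\ell^2$, and each of $\Phi-\E\Phi$ and $\E\Phi-\Phi$ exceeds $\ell\sqrt{2t}$ with probability at most $e^{-t}$ \citep[Thms.~3.20 and~5.6]{BLM13}.
\item[(G2)] Let $W$ be an $a\times b$ standard Gaussian matrix. Then $\|W\|\leq\sqrt a+\sqrt b+\sqrt{2t}$ with probability at least $1-e^{-t}$. If $a\geq b$, its smallest singular value is at least $\sqrt a-\sqrt b-\sqrt{2t}$ with probability at least $1-e^{-t}$ \citep[Thm.~II.13]{DS01}.
\item[(G3)] $|\chi^2_k-k|\leq2\sqrt{kt}+2t$ with probability at least $1-2e^{-t}$ \citep[Lemma~1]{LM00}.
\item[(G4)] Let $G$ be a $q\times q$ Wishart matrix with scale $\Gamma\succ0$ and $k\geq q$ degrees of freedom, and let $y\neq0$ be independent of $G$. Then $y^\top\Gamma^{-1}y/y^\top G^{-1}y\sim\chi^2_{k-q+1}$ \citep[Thm.~3.2.12]{Mui82}.
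\end{enumerate}

\end{document}
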